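# SYMMETRY AND STRONG CONVERGENCE OF CONTRACTION SEMIGROUPS AND OF ITERATIVE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be any group of orthogonal operators in a real Hilbert space. We find a condition on $G$ which is necessary and sufficient for the strong convergence of the gradient flow of every $G$-invariant, proper, lower semicontinuous convex function that attains its minimum. The same condition characterizes the groups for which the strong ergodic theorem holds for all contraction semigroups that commute with $G$ and have a fixed point. For $G=\{I,-I\}$ these convergence results are due to R. E. Bruck and J. B. Baillon. Implicit and explicit schemes are also treated. For semigroups the condition remains sufficient in $L^p$, $1<p<\infty$. For compact groups we prove a reduction to symmetric initial data in every uniformly convex space.

## 1. Introduction

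In their study [17] of Pazy's convergence condition, O. Nevanlinna and S. Reich single out two situations in which a contraction semigroup converges strongly although the condition may fail. One of them is a symmetry of the generator, namely oddness. Bruck [8] proved that the gradient flow of an even convex function converges strongly, and Baillon [1] proved the strong ergodic theorem for odd contractions. Without symmetry a gradient flow may converge only weakly [2]. Our purpose is to determine exactly which groups of linear isometries of a Hilbert space can take the place of $\{I,-I\}$.

In Section 2 we introduce the symmetry condition, which involves only the linear action of the group $G$, and evaluate it in several cases. A compact group satisfies it if and only if its fixed vectors form a finite-dimensional space. An infinite countable amenable group with a mixing action on Hilbert space satisfies it if and only if there is a spectral gap. For nonamenable groups a spectral gap is not enough. The rigid motions acting on $L^2(\mathbb R^d)$ do not satisfy it.

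In Section 3 we show that the condition implies strong convergence of asymptotically regular trajectories, and of the means of all trajectories, for semigroups which commute with $G$ and have a fixed point. Here the space is stable, and both it and its dual are uniformly convex. The main step, valid for every $G$, is that weak convergence of an asymptotically regular trajectory is automatically uniform over the group. Section 4 treats the implicit scheme in Hilbert space, and Section 5 the explicit scheme.

In Section 6 we prove the converse in Hilbert space: every group that violates the condition preserves a smooth convex function for which strong convergence fails. Section 7 deals with compact groups in arbitrary uniformly convex spaces.

For odd operators in uniformly convex spaces see [3, 14], and for iterative schemes in Hilbert space see the survey [19, Section 7]. Oddness has been weakened to inequalities that still compare $x$ with a negative multiple of $x$; see [5, 18]. We know of no earlier characterization of the groups that force strong convergence.

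## 2. The symmetry condition

Until Section 7, $E$ is a real Banach space such that $E$ and $E^*$ are uniformly convex. The duality map $J$ is then single-valued, strictly monotone, and uniformly continuous on bounded sets. Hence, uniformly for $x$ and $y$ in bounded sets,

$$|x-\theta y|^2=|x|^2-2\theta(y,Jx)+o(\theta)\qquad(\theta\to0).\tag{2.1}$$

Let $G$ be a group of linear isometries of $E$ onto itself, and let $E^G$ be the space of vectors fixed by $G$. Note that $(gx,Jgy)=(x,Jy)$ for $g\in G$.

A bounded sequence $\{e_n\}$ *vanishes* if $g_ne_n\to0$ weakly for every choice of $g_n\in G$. Equivalently, $\sup_{g}|(ge_n,x^*)|\to0$ for each $x^*\in E^*$. This notion comes from concentration compactness [21]. We use it also for functions of $t\to\infty$.

We call a vanishing sequence of unit vectors *acute* if there are $\varepsilon_n\to0$ such that, for all $g\in G$ and $m\ge n$,

$$(ge_n,Je_n)\ge-\varepsilon_n,\tag{2.2}$$

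$$|e_m-ge_m|\le|e_n-ge_n|+\varepsilon_n.\tag{2.3}$$

We say that $G$ satisfies the *symmetry condition* if there is no acute sequence.

If $-I\in G$, then (2.2) is impossible. To give further examples, recall that $G$ has a *spectral gap* if there are a finite set $\Sigma\subset G$ and $\kappa>0$ with $\max_{g\in\Sigma}|gx-x|\ge\kappa|x|$ for all $x$.

**PROPOSITION 1.** (a) *$G$ satisfies the symmetry condition if there are $g_1,\dots,g_k\in G$, numbers $c_i\ge0$, and a compact linear operator $K$ such that*

$$\Big\|I+\sum c_ig_i+K\Big\|<1.\tag{2.4}$$

(b) *If $G$ is amenable as a discrete group and has a spectral gap, then* (2.4) *can be satisfied.*

(c) *If $G$ is compact in the strong operator topology, it satisfies the symmetry condition if and only if $\dim E^G<\infty$.*

PROOF. (a) Let $L$ be the operator in (2.4). An acute sequence would satisfy $Ke_n\to0$, and so $\liminf(Le_n,Je_n)\ge1$.

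(b) We may assume that $\Sigma$ is symmetric and contains $I$. By uniform convexity, $M=|\Sigma|^{-1}\sum_{g\in\Sigma}g$ has norm less than $1$. Let $p_n$ be the probability that the corresponding random walk is at $I$ after $2n$ steps. Kesten's theorem [12] gives $p_n^{1/n}\to1$. Thus $M^{2n}/p_n$, which has the form $I+\sum c_ig_i$, tends to zero in norm.

(c) If $\dim E^G=\infty$, any weakly null sequence of unit vectors in $E^G$ is acute. Conversely, let $\{e_n\}$ be acute. Let $\mu$ be normalized Haar measure and $\Pi=\int g\,d\mu$, a projection onto $E^G$. Fix $n$ with $\varepsilon_n<1/4$. The open set $W=\{g:|e_n-ge_n|<1/4\}$ has positive measure, and (2.3) gives $(ge_m,Je_m)\ge1/2$ for $g\in W$ and $m\ge n$. Hence $(\Pi e_m,Je_m)\ge\mu(W)/2-\varepsilon_m$. Since $e_m\to0$ weakly, $\Pi$ does not have finite rank. □

A group acting on Hilbert space is *mixing* if $\{g:|(gx,y)|>\varepsilon\}$ is finite for all $x,y$ and $\varepsilon>0$.

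**PROPOSITION 2.** *A countable mixing group in Hilbert space satisfies the symmetry condition if and only if* (2.4) *can be satisfied. If the group is also infinite and amenable, this happens if and only if it has a spectral gap.*

PROOF. Suppose that (2.4) cannot be satisfied. Then $\dim E=\infty$. For finite $\Sigma\subset G$, let $W\subset\mathbb R^\Sigma$ be the set of limits of $((ga_n,a_n))_{g\in\Sigma}$ along weakly null sequences of unit vectors. It is compact, by a diagonal choice of asymptotically orthogonal vectors. It is convex, as one sees by forming $\sqrt\theta\,a_n+\sqrt{1-\theta}\,a'_{m_n}$ with $m_n$ growing rapidly.

If $W$ missed the nonnegative orthant, there would be $c_g\ge0$ with $\sum c_gw_g<0$ on $W$. The self-adjoint operator $B=\sum c_g(g+g^{-1})$ would have its essential spectrum in $(-\infty,0)$. For small $\tau>0$, a finite rank perturbation of $I+\tau B$ would then satisfy (2.4). So $W$ meets the orthant for every $\Sigma$. Another diagonal choice gives weakly null unit vectors $a_n$ such that
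$$(ga_n,a_n)\to\varphi(g)\ge0\qquad\text{for every }g\in G.$$

Passing to a subsequence, and choosing $a_i$ and $\Sigma_i$ alternately, we obtain finite symmetric sets $\emptyset=\Sigma_0\subset\Sigma_1\subset\cdots$ with union $G$ and $I\in\Sigma_1$, such that:

- if $g\in\Sigma_{i-1}$, then $|(ga_i,a_i)-\varphi(g)|\le4^{-i}$, and $|(ga_i,a_k)|\le4^{-i}$ for $k<i$;
- if $g\notin\Sigma_i$, then $|(ga_k,a_l)|\le4^{-i}$ for $k,l\le i$.

Let $g\in\Sigma_i\setminus\Sigma_{i-1}$. Compare the matrix $((ga_k,a_l))$ with the diagonal matrix whose $k$th entry is $\varphi(g)$ for $k>i$ and $0$ otherwise. Outside the $i$th row and column, the absolute differences sum to at most
$$(i-1)^24^{1-i}+\sum_{j\ge1}(2j-1)4^{-j}<1.$$

Put $b_n=a_{n+1}+\dots+a_{2n}$ and $e_n=b_n/|b_n|$. Taking $g=I$ gives $|b_n|^2=n+O(1)$. The $i$th row and column contribute at most $2|b_n|+1$ to $(gb_n,b_n)$. Therefore, uniformly in $g$,
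$$(ge_n,e_n)=\varphi(g)\min\{1,(2-i/n)^+\}+O(n^{-1/2}).$$
The main term is nonnegative and nondecreasing in $n$. This gives (2.2) and (2.3).

The two listed properties also give $|(gb_n,a_l)|\le2$ for $l\le n$. Hence $\sup_g|(ge_n,x)|\to0$ for $x$ in the closed span of the orbits $Ga_l$. The same is trivially true on the orthogonal complement. Thus $\{e_n\}$ is acute, and the first assertion follows from Proposition 1(a).

Finally, if $G$ is infinite and has no spectral gap, there are unit vectors with $ga_n-a_n\to0$ for all $g$. Their weak cluster points are fixed by $G$, and so are zero by mixing. These vectors rule out (2.4). Proposition 1(b) completes the proof. □

For example, the group generated by an orthogonal operator $U$ with $U^n\to0$ weakly satisfies the condition exactly when $1$ is not in the spectrum of $U$. An infinite countable group acting by left translations on $l^2(G)$ never satisfies it, since the coordinate vectors rule out (2.4). Yet this action has a spectral gap whenever $G$ is nonamenable.

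Next, let the rigid motions act on $L^2(\mathbb R^d)$, and let $e_n$ be the normalization of $\exp(-|\xi|^2/n)$. If $g$ is induced by the motion $\sigma$, then $(ge_n,e_n)=\exp(-|\sigma(0)|^2/2n)$. Since also $e_n\to0$ uniformly, this sequence is acute.

On the other hand, the group of all permutations of the coordinates of $l^p$ satisfies the condition, although it preserves the positive cone. Indeed, a permutation fixing sufficiently many initial coordinates hardly moves a given $e_n$. For large $m$, one such permutation makes $ge_m$ almost disjoint from $e_m$, contrary to (2.3).

## 3. The continuous case

The space $E$ is *stable* if
$$\lim_m\lim_n|x_m-y_n|=\lim_n\lim_m|x_m-y_n|$$
for all bounded sequences for which both sides exist. Hilbert spaces and the spaces $L^p$, $1<p<\infty$, are stable [15].

We use two facts about a contraction (nonexpansive map) $T$ on a closed convex subset of a uniformly convex space. First, if $x_n\to x$ weakly and $x_n-Tx_n\to0$, then $Tx=x$ [7]. Second, by [9, lemma 1.1], for $|x-y|\le D$ and $0\le\theta\le1$,

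$$\gamma\big(|T(\theta x+(1-\theta)y)-\theta Tx-(1-\theta)Ty|\big)\le|x-y|-|Tx-Ty|.\tag{3.1}$$

Here $\gamma$ is continuous and strictly increasing, $\gamma(0)=0$, and $\gamma$ depends only on $E$ and $D$.

Time ranges over $[0,\infty)$ or over the nonnegative integers. Let $C$ be closed, convex and $G$-invariant. Let $U(t,s)$, $t\ge s$, be contractions of $C$ into itself which commute with $G$ and fix each point of a nonempty, closed, convex, $G$-invariant set $F\subset C$. The point of least norm in $F$ is fixed by $G$. After a translation we may therefore assume that $0\in F$.

Following [16], we call a bounded function $u$ with values in $C$ an *almost-orbit* if
$$\delta_u(s)=\sup_{t\ge s}|u(t)-U(t,s)u(s)|\to0\qquad(s\to\infty).$$
Then $gu$ is an almost-orbit and $\delta_{gu}=\delta_u$. Two almost-orbits satisfy

$$|u(t)-v(t)|\le|u(s)-v(s)|+\delta_u(s)+\delta_v(s),\qquad t\ge s,\tag{3.2}$$

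so $\lim|u(t)-v(t)|$ exists. It follows from (3.1) that convex combinations of almost-orbits are almost-orbits. A bounded $C$-valued function which, for every $\varepsilon>0$, is eventually within $\varepsilon$ of some almost-orbit is itself an almost-orbit.

**LEMMA 1.** *Let $E$ be stable and let $G$ be arbitrary. Let $u$ be an almost-orbit such that every weak limit of a sequence $g_nu(t_n)$, with $g_n\in G$ and $t_n\to\infty$, lies in $F$. Then there are $\bar u\in F$ and a nonincreasing function $\eta(s)\to0$ such that:*

(a) *$z=u-\bar u$ vanishes;*

(b) *$\delta_v\le\eta$ whenever $v=\theta u+(1-\theta)g\bar u$, $0\le\theta\le1$, $g\in G$;*

(c) *$|z(t)-gz(t)|\le|z(s)-gz(s)|+4\eta(s)$ for $t\ge s$ and $g\in G$.*

PROOF. We first claim that for every almost-orbit $v$ the limit $\tau(q)=\lim|v(t)-q|$ is uniform for $q$ in bounded subsets of $F$. By (3.2), $|v(s)-q|\ge\tau(q)-\delta_v(s)$. If the claim fails, there are therefore $\varepsilon>0$, $t_n\uparrow\infty$ and bounded $q_n\in F$ with $|v(t_n)-q_n|\ge\tau(q_n)+\varepsilon$. Again by (3.2),
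$$|v(t_m)-q_n|\ge\tau(q_n)+\varepsilon-\delta_v(t_m),\qquad m<n.$$
Pass to a subsequence for which the iterated limits exist. Then
$$\lim_m\lim_n|v(t_m)-q_n|\ge\lim_n\tau(q_n)+\varepsilon=\lim_n\lim_m|v(t_m)-q_n|+\varepsilon,$$
contrary to stability. This proves the claim.

We now use a uniform version of an argument of Reich [20]. For $0<\theta\le1$, the claim applied to $\theta u$ shows that
$$(|q|^2-|q-\theta u(t)|^2)/2\theta$$
converges as $t\to\infty$, uniformly for bounded $q\in F$. By (2.1), the same is true of $(u(t),Jq)$. Let $\bar u\in F$ be a weak cluster point of $u$. Then $(z(t),Jq)\to0$ uniformly for bounded $q\in F$.

Given $g_n\in G$ and $t_n\to\infty$, pass to a subsequence such that $g_nu(t_n)\to w$ and $g_n\bar u\to w'$ weakly. Both limits lie in $F$. For every $q\in F$,
$$(w-w',Jq)=\lim(z(t_n),Jg_n^{-1}q)=0.$$
Hence $(w-w',Jw-Jw')=0$, and $w=w'$. This proves (a).

For (b), apply (3.1) with $T=U(t,s)$, $x=u(s)$ and $y=g\bar u$. Its right side is at most
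$$|u(s)-g\bar u|-|u(t)-g\bar u|+\delta_u(s).$$
By the claim, this tends to zero uniformly in $g$ and $t\ge s$.

Finally, for $0<\theta\le1$ put
$$v=\frac{u+\theta g\bar u}{1+\theta},\qquad w=g\,\frac{\theta u+g^{-1}\bar u}{1+\theta}.$$
Then $\delta_v,\delta_w\le\eta$, and

$$(1+\theta)(v(s)-w(t))=z(s)-\theta gz(t).\tag{3.3}$$

Taking $\theta=1$ and using (3.2), we obtain (c). □

Now let $S$ be a contraction semigroup on $C$, with continuous trajectories in the case of continuous time. We take $U(t,s)=S(t-s)$ and let $F$ be the fixed point set. Inequality (3.2) now also holds with a time lag:

$$|v(s+r)-w(t+r)|\le|v(s)-w(t)|+\delta_v(s)+\delta_w(t),\qquad r\ge0.\tag{3.4}$$

A function $u$ is *asymptotically regular* if $u(t+h)-u(t)\to0$ for every $h$. In discrete time, integrals below are to be read as sums.

**THEOREM 1.** *Let $E$ be stable, with $E$ and $E^*$ uniformly convex. Let $S$ commute with $G$ and have a fixed point. If $G$ satisfies the symmetry condition, then:*

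(a) *every asymptotically regular almost-orbit converges strongly to a fixed point;*

(b) *for every uniformly continuous almost-orbit $u$, and in particular for every trajectory, $T^{-1}\int_0^Tu(t)\,dt$ converges strongly to a fixed point.*

PROOF. (a) If $u$ is such an almost-orbit, then $|S(h)gu(t)-gu(t)|=|S(h)u(t)-u(t)|\to0$ for each $h$. So Lemma 1 applies. Suppose that $d=\lim|z(t)|>0$. By (3.3) and (3.4),
$$|z(s+r)-\theta gz(s+h+r)|\le|z(s)-\theta gz(s+h)|+4\eta(s).$$
Letting $r\to\infty$ and using asymptotic regularity, we get
$$\limsup_{t\to\infty}\sup_g|z(t)-\theta gz(t)|\le\sup_g|z(s)-\theta gz(s+h)|+4\eta(s).$$

Since $z$ vanishes, $\sup_g|(gz(s+h),Jz(s))|\to0$ as $h\to\infty$. We let $h\to\infty$ and then $s\to\infty$. By (2.1),
$$\limsup_{t\to\infty}\sup_g|z(t)-\theta gz(t)|^2\le d^2+o(\theta).$$
Expand the left side by (2.1), divide by $\theta$, and let $\theta\to0$. This yields

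$$\liminf_{t\to\infty}\inf_g\,(gz(t),Jz(t))\ge0.\tag{3.5}$$

Together with Lemma 1(a) and (c), this says that the vectors $z(n)/|z(n)|$, for large $n$, form an acute sequence. The contradiction shows that $d=0$.

(b) Let $X$ be the linear span of the uniformly continuous almost-orbits. Since $0\in F$, each $v\in X$ is a multiple of the difference of two almost-orbits. Thus $\|v\|=\lim|v(t)|$ defines a seminorm on $X$. The associated Banach space inherits uniform convexity from $E$, and the time shifts act on it as a strongly continuous semigroup of linear isometries.

The function $u_T(t)=T^{-1}\int_0^Tu(t+h)\,dh$ is a uniform limit of convex combinations of shifts of $u$, and so is an almost-orbit. By the linear mean ergodic theorem, $u_T$ is Cauchy for $\|\cdot\|$ as $T\to\infty$. Choose $T_k\uparrow\infty$ and $s_k\uparrow\infty$ such that
$$|u_{T_k}(t)-u_{T_{k+1}}(t)|\le2^{-k}\qquad\text{for }t\ge s_k.$$
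Define $v=u_{T_k}$ on $[s_k,s_{k+1})$, and $v=0$ before $s_1$. Then $|v(t)-u_{T_k}(t)|\le2^{1-k}$ for $t\ge s_k$, so $v$ is an almost-orbit. It is asymptotically regular because $|u_T(t+h)-u_T(t)|\le2h\sup|u|/T$.

By (a), $v$ converges to some $q\in F$. Hence $\limsup_t|u_{T_k}(t)-q|\le2^{1-k}$. The means of $u$ and $u_{T_k}$ over $[0,T]$ differ by $O(T_k/T)$, and the result follows. □

## 4. The implicit scheme

An operator $A\subset E\times E$ *commutes with* $G$ if $[gx,gy]\in A$ whenever $[x,y]\in A$ and $g\in G$. For an m-accretive $A$, the resolvents and the semigroup generated by $-A$ then commute with $G$. Given positive steps $\lambda_n$, consider

$$x_n+\lambda_nAx_n\ni x_{n-1},\qquad n\ge1.\tag{4.1}$$

This scheme is not autonomous, so (3.4) is unavailable. We replace the fixed time lag by a random one.

**THEOREM 2.** *Let $A$ be a maximal monotone operator in Hilbert space which commutes with $G$ and has a zero. If $G$ satisfies the symmetry condition and $\sum\lambda_n^2=\infty$, then $\{x_n\}$ converges strongly to a zero of $A$.*

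PROOF. Put $y_n=(x_{n-1}-x_n)/\lambda_n\in Ax_n$. The sequence $|y_n|$ is nonincreasing and $\sum\lambda_n^2|y_n|^2<\infty$, so $y_n\to0$ [6]. Since $[gx_n,gy_n]\in A$, Lemma 1 applies to the products of resolvents, with $F=A^{-1}0$. Write $x_n=\bar x+z_n$ accordingly, and let $d=\lim|z_n|$. As in Theorem 1, it suffices to prove (3.5).

Fix $g$ and put $\rho(i,j)=|x_i-gx_j|$. By monotonicity, $\rho(i,j)\le|x_i-gx_j+c(y_i-gy_j)|$ for all $c>0$. The choice $c=\lambda_i\lambda_j/(\lambda_i+\lambda_j)$ gives the familiar recursion (cf. [13])

$$\rho(i,j)\le\frac{\lambda_j}{\lambda_i+\lambda_j}\rho(i-1,j)+\frac{\lambda_i}{\lambda_i+\lambda_j}\rho(i,j-1).\tag{4.2}$$

Let two independent particles start at $n$. A particle at $i$ waits an exponential time of mean $\lambda_i$ and then moves to $i-1$. Fix $k<n$, and let $(i^*,j^*)$ be their positions when one of them first reaches $k$. The coefficients in (4.2) are the jump probabilities of the pair. Thus $\rho(n,n)\le\mathbb E\rho(i^*,j^*)$, and

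$$\rho(n,n)^2\le\mathbb E\rho(i^*,j^*)^2.\tag{4.3}$$

We claim that $\max(i^*,j^*)\to\infty$ in probability as $n\to\infty$. Fix $R>k$. The difference $D$ of the two arrival times at $R$ has characteristic function
$$\prod_{j=R+1}^n(1+\lambda_j^2\xi^2)^{-1}\le(1+\sigma_n^2\xi^2)^{-1},\qquad\sigma_n^2=\sum_{j=R+1}^n\lambda_j^2.$$
Its density is therefore at most $1/(2\sigma_n)$. Let $W$ be the sum of the waiting times of both particles at $k+1,\dots,R$. It is independent of $D$, and $\max(i^*,j^*)\le R$ implies $|D|\le W$. The probability of this event is at most $\mathbb EW/\sigma_n\to0$, as claimed.

Since $\{z_n\}$ vanishes, we have, uniformly in $g$ as $\min(i,j)\to\infty$,
$$\rho(i,j)^2=|\bar x-g\bar x|^2+2d^2-2(z_i,gz_j)+o(1).$$
Hence (4.3) gives
$$(z_n,gz_n)\ge\mathbb E(z_{i^*},gz_{j^*})-\varepsilon_k,$$
where $\varepsilon_k\to0$ does not depend on $g$ or $n$. One of $i^*,j^*$ equals $k$, and the other tends to infinity in probability. By vanishing, the expectation tends to zero uniformly in $g$. Letting $n\to\infty$ and then $k\to\infty$, we obtain (3.5). □

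Summable errors can be admitted in (4.1) by the approximation argument of [17, theorem 2]. Square summable steps are covered in the next section.

## 5. The explicit scheme

Let $\omega$ be the modulus of continuity of $J$ on the unit ball. In Hilbert space $\omega(t)=t$ for $t\le2$. Consider

$$x_{n+1}=x_n-\lambda_ny_n,\qquad y_n\in Ax_n,\quad n\ge0.\tag{5.1}$$

**THEOREM 3.** *Let $E$ and $G$ be as in Theorem 1. Let $A$ be m-accretive, commute with $G$, and have a zero. Suppose that* (5.1) *holds with $\{y_n\}$ bounded, $\lambda_n>0$, $\sum\lambda_n=\infty$ and $\sum\lambda_n\omega(\lambda_n)<\infty$. Then $\sum_{j\le n}\lambda_jx_j/\sum_{j\le n}\lambda_j$ converges strongly to a zero of $A$. If all trajectories of the semigroup $S$ generated by $-A$ are asymptotically regular, then so does $\{x_n\}$.*

PROOF. The hypotheses imply $\lambda_n\to0$. Let $|y_n|\le M$ and $t_n=\sum_{j<n}\lambda_j$. Let $u$ be the polygon with $u(t_n)=x_n$; it lies in the convex set $\operatorname{cl}D(A)$. The function $v(t)=S(t-t_k)x_k$ is a strong solution with $|v'|\le M$. For almost all $t\in(t_n,t_{n+1})$, $n\ge k$, accretivity gives
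$$\frac12\frac d{dt}|u-v|^2=-(y_n+v',J(u-v))\le2M\,|J(u-v)-J(x_n-v)|.$$
By homogeneity of $J$ and subadditivity of $\omega$, the right side is at most $M'(1+|u-v|^2)\omega(\lambda_n)$. Consequently
$$\log(1+|u(t)-v(t)|^2)\le2M'\sum_{n\ge k}\lambda_n\omega(\lambda_n),\qquad t\ge t_k.$$

Since $\lambda_n\to0$, it follows that $u$ is a Lipschitzian almost-orbit. Its means differ from the weighted means of $\{x_n\}$ by $o(1)$. If the trajectories of $S$ are asymptotically regular, so is $u$. Both assertions now follow from Theorem 1. □

The same proof applies to (4.1) with these steps, since $|y_n|$ is then nonincreasing. In Hilbert space, the gradient flow of a proper lower semicontinuous convex function with a minimizer is asymptotically regular [4]. If this function is $G$-invariant and $G$ satisfies the symmetry condition, the implicit scheme therefore converges strongly whenever $\sum\lambda_n=\infty$.

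## 6. Necessity of the symmetry condition

In this section $E$ is a Hilbert space. The idea of turning slowly from one unit vector to the next comes from the examples in [2, 10, 11]. Here it has to be carried out along all the $G$-orbits at once. Conditions (2.2) and (2.3) make this possible.

**THEOREM 4.** *Suppose that $G$ does not satisfy the symmetry condition, and let $\lambda_n>0$ with $\sum\lambda_n=\infty$. There are a $G$-invariant convex function $f\ge0$, with $f(0)=0$ and Lipschitzian gradient, and a point $x_0$, such that neither the gradient flow from $x_0$ nor its means converge strongly. The scheme* (4.1) *for $A=\nabla f$, started at $x_0$, does not converge strongly either. If $\{\lambda_n\}$ is bounded, the same holds for* (5.1).

PROOF. Let $\{e_n\}$ be acute, and put $\varphi_n(g)=(ge_n,e_n)$. Set $N_n=2^{n+2}$, and choose $\delta_n\downarrow0$ with $\sum_{n\ge1}N_n\sqrt{5\delta_n}\le1/10$. After passing to a subsequence we have, for all $g$ and $m>n$,

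$$|(e_n,ge_m)|\le\delta_n,\qquad\varphi_n(g)\ge-\delta_n,\qquad\varphi_n(g)\le\varphi_{n+1}(g)+\delta_n.\tag{6.1}$$

Put $v_n(\theta)=\cos\theta\,e_n+\sin\theta\,e_{n+1}$ and $h_n=\pi/(2N_n)$. Starting from $w_0=e_1$, define points $w_i$ by running through the arcs $v_1,v_2,\dots$. On the $n$th arc we make $N_n$ steps of the form
$$w_{i-1}=r\,v_n(\theta-h_n),\qquad w_i=r\cos h_n\,v_n(\theta),\qquad\theta=h_n,2h_n,\dots,\pi/2.$$
All the factors $r$ lie in $[1/2,1]$, because $\sum N_nh_n^2/2<1/2$. In particular, $\{w_i\}$ has a subsequence $\{r_ne_n\}$ with $r_n\ge1/2$.

For $i\ge1$, let $C_i$ be the closed convex hull of $0$ and the points $gw_j$, $g\in G$, $j\ge i$. These sets decrease and are $G$-invariant. Let $P_i$ be the nearest point mapping onto $C_i$.

For the step displayed above,
$$w_{i-1}-w_i=r\sin h_n\,\nu,\qquad\nu=\sin\theta\,e_n-\cos\theta\,e_{n+1}.$$
If $\theta\le\psi\le\pi/2$, then (6.1) gives
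$$\begin{aligned}(\nu,gv_n(\psi))&\le\sin\theta\cos\psi\,\varphi_n(g)-\cos\theta\sin\psi\,\varphi_{n+1}(g)+2\delta_n\\&\le\sin(\theta-\psi)\,\varphi_{n+1}(g)+3\delta_n\le4\delta_n.\end{aligned}$$
For $m>n$ we have $(\nu,ge_m)\le2\delta_n$, and hence $(\nu,gv_m(\psi))\le4\delta_n$ for $0\le\psi\le\pi/2$. Also $|(\nu,v_n(\theta))|\le\delta_n$. Thus
$$(w_{i-1}-w_i,y-w_i)\le5\delta_n\qquad\text{for all }y\in C_i.$$
Take $y=P_iw_{i-1}$ and add the inequality $(w_{i-1}-y,w_i-y)\le0$. We find $|P_iw_{i-1}-w_i|^2\le5\delta_n$. Since each $P_i$ is a contraction, the points $q_0=w_0$ and $q_i=P_iq_{i-1}$ satisfy

$$|q_i-w_i|\le1/10\qquad\text{for all }i.\tag{6.2}$$

We take $x_0=q_0$ and
$$f(x)=\frac12\sum_{i\ge1}\alpha_i|x-P_ix|^2,\qquad\nabla f=\sum_{i\ge1}\alpha_i(I-P_i).$$
The positive numbers $\alpha_i$ will be chosen inductively, with $\sum\alpha_i\le1$. If the steps are bounded we also require $\sup\lambda_n\sum\alpha_i\le1$, so that the explicit steps are contractions.

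We treat the flow and the schemes together, regarding a discrete trajectory as a step function of the elapsed time. Let $f_i$ be the $i$th partial sum of $f$, and let $u_i$ be its trajectory from $x_0$. All trajectories from $x_0$ stay in the unit ball. By contractivity, adding further terms of total weight $\alpha$ therefore changes $u_i(t)$ by at most $\alpha t$.

Suppose that $\alpha_1,\dots,\alpha_i$ have been chosen so that, for each of the processes,

$$\limsup_{t\to\infty}|u_i(t)-q_i|<1/10.\tag{6.3}$$

This is trivial for $i=0$. Choose $T_i\ge i$ with $\sup_{t\ge T_i}|u_i(t)-q_i|<1/10$. Choose $T_i'\ge iT_i$ so that $[T_i,T_i']$ contains a mesh point of each scheme. We require $\sum_{j>i}\alpha_j$ to be so small that the trajectories of $f_{i+1}$ and of $f$ stay at distance less than $1/10$ from $q_i$ on this interval. Then we fix $\alpha_{i+1}>0$ so that all the requirements imposed so far hold strictly.

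The segment $[q_i,q_{i+1}]$ lies in the zero set of $\nabla f_i$, and $P_{i+1}$ equals $q_{i+1}$ on it. Hence a trajectory of $f_{i+1}$ started from $q_i$, at any time or mesh point, stays on this segment and converges to $q_{i+1}$. Comparing it with $u_{i+1}$ from a suitable time in $[T_i,T_i']$ onward, we obtain (6.3) for $i+1$. This completes the induction.

By (6.2), each trajectory of $f$ from $x_0$ is within $1/5$ of $w_i$ on $[T_i,T_i']$. Its mean over $[0,T_i']$ is within $1/5+O(1/i)$ of $w_i$. But $|r_ne_n-r_me_m|\ge1/\sqrt2-o(1)$ for $m>n\to\infty$, and $1/\sqrt2>2/5$. So neither the trajectory nor its means are Cauchy. □

Combining Theorems 1, 2 and 4 gives the characterization.

**COROLLARY.** *Let $G$ be a group of orthogonal operators in a real Hilbert space, and fix positive steps with $\sum\lambda_n^2=\infty$. The following are equivalent.*

(i) *$G$ satisfies the symmetry condition.*

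(ii) *For every $G$-invariant, proper, lower semicontinuous convex function with a minimizer, all trajectories of the gradient flow converge strongly.*

(iii) *For every contraction semigroup on a closed convex $G$-invariant set which commutes with $G$ and has a fixed point, the means of all trajectories converge strongly.*

(iv) *For every maximal monotone operator which commutes with $G$ and has a zero, the scheme* (4.1) *converges strongly from every initial point.*

## 7. Extensions and refinements

For compact groups neither stability nor smoothness is needed, and $E^G$ may be infinite-dimensional. It is enough to test convergence on symmetric initial data. The end of the proof adapts the argument for odd mappings in [3].

**THEOREM 5.** *Let $E$ be any uniformly convex Banach space, and let $G$ be a group of linear isometries which is compact in the strong operator topology. Let $S$ be a contraction semigroup on a closed convex $G$-invariant set $C$, which commutes with $G$ and has a fixed point. Suppose that $S(t)x$ converges strongly for every $x\in C\cap E^G$, or that $\dim E^G<\infty$. Then both conclusions of Theorem 1 hold.*

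PROOF. The preliminary facts on almost-orbits, and the derivation of (b) from (a), used only the uniform convexity of $E$. So let $u$ be an asymptotically regular almost-orbit. By (3.2),

$$|gu(t)-g'u(t)|\le|gu(s)-g'u(s)|+2\delta_u(s),\qquad t\ge s.\tag{7.1}$$

For a Borel probability measure $\nu$ on $G$, put $u_\nu=\int gu\,d\nu$. The set $Gu(s)$ is compact. Hence (7.1) shows that, for each $\varepsilon>0$, the function $u_\nu$ is eventually within $\varepsilon$ of a finite convex combination of the functions $gu$. It is therefore an almost-orbit, and it is asymptotically regular.

Let $\mu$ be normalized Haar measure, so that $u_\mu$ takes values in $C\cap E^G$. Under the first hypothesis, $u_\mu(t)$ stays within $\delta_{u_\mu}(s)$ of the convergent trajectory $S(t-s)u_\mu(s)$. Under the second, it has a strong cluster point, which is a fixed point. In either case $u_\mu$ converges to a fixed point $q$.

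Given $\varepsilon>0$, fix $s_0$ with $\delta_u(s_0)<\varepsilon$, and let $W=\{g:|gu(s_0)-u(s_0)|<\varepsilon\}$. Then $\theta=\mu(W)>0$. Let $v$ be the Haar average of $gu$ over $W$. By (7.1), $|u-v|\le3\varepsilon$ eventually. It is thus enough to prove that $v$ converges.

If $\theta=1$, then $v=u_\mu$. Otherwise let $w$ be the average over $G\setminus W$, and put $c=\theta/(1-\theta)$ and $d=\lim|v-q|$. Since $\theta v+(1-\theta)w\to q$, we have $w-q=-c(v-q)+o(1)$. By asymptotic regularity, the left side of (3.4) tends to $(1+c)d$ as $r\to\infty$. Hence
$$|(v(s)-q)+c(v(t)-q)|\to(1+c)d\qquad(s,t\to\infty).$$
By uniform convexity, $v$ is Cauchy. □

For example, let $S$ be a contraction semigroup on $L^p(\mathbb R^d)$, $1<p<\infty$, with a fixed point and asymptotically regular trajectories. If $S$ commutes with the orthogonal group and its radial trajectories converge strongly, then all its trajectories do.

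Suppose instead that $S$ commutes with translations. Strong convergence can now fail, at least for $p=2$, by Theorem 4 and the Gaussian example of Section 2. Nevertheless *every trajectory converges in measure on all of $\mathbb R^d$*. Indeed, by Lemma 1(a), $\chi*z(t)\to0$ uniformly for every mollifier $\chi$. Moreover $|gu(t)-u(t)|\le|gu(0)-u(0)|$ for every translation $g$. So $z(t)-\chi*z(t)$ is small in $L^p$, uniformly in $t$, when $\chi$ has small support.

Finally, stability entered only through the uniform convergence claimed at the start of the proof of Lemma 1. That claim is automatic when bounded subsets of $F$ are relatively compact, so Theorems 1 and 3 then hold without stability. We do not know whether stability can be dropped in general, or whether the symmetry condition is also necessary in $L^p$ for $p\ne2$.
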